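\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bb}{\bar\beta}
\newcommand{\tad}{\tau^*_{\mathrm{ad}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Non-Adaptivity in Lossy Group Testing With Markovian Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless group testing when infections follow a two-state Markov chain with a fixed mean burst length $1/\beta>1$, the prevalence vanishes, and the expected number of infections $K$ diverges. The decoder may misclassify $DK$ items on average.
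Two stages of tests attain the rate-distortion bound for every $D<1$, by locating only the longest bursts.
We prove that non-adaptive tests attain this bound if and only if $D\le\beta^2/2$, and that they exceed it by an unbounded factor as $D\to1$.
A design that looks only for the bursts meeting a periodic grid is asymptotically optimal among all non-adaptive designs for every $D$ when $\beta\ge3/4$, and for every $\beta$ when $D\le\frac23\beta^2(2-\beta)$.
In the remaining cases we do not determine the optimum, but we show that this design is within a factor $\log_2 3$ of it.
\end{abstract}

\section{Introduction}

Consider $n$ items in a row, infected in bursts, and a budget of group tests too small to find every infection. We ask what fraction of the infections can be found, and whether it matters that the tests are fixed in advance.

The model is due to Ravi and Shomorony~\cite{RS}. A stationary Markov chain enters the infected state with a small probability $\alpha_n$ and leaves it with a constant probability $\beta$. Write $q$ for the prevalence and $K=nq$. For exact recovery with $K=\Theta(\log n)$, they place the optimal number of non-adaptive tests between $\beta K\log n$ and $\beta K\log n/\ln2$, to first order. The factor $\beta$ appears because one pays for locating each burst, and not each item.

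Their lower bound is the entropy, so any further saving must come from tolerating errors. For independent infections this saving is well understood. If a fraction $D$ of the infections may be lost, then about
\begin{equation}\label{eq:iid}
(1-D)\,K\log(1/q)
\end{equation}
tests are needed, with or without adaptivity, and it is optimal to leave a fraction $D$ of the items untested~\cite{SC16,SC17,AJS}.

Bursts suggest a much better trade-off. All bursts cost about the same number of bits to describe, so one should describe the long ones and ignore the short ones. The cost per recovered infection then tends to zero as $D\to1$. We show that two stages of tests realize this trade-off, and that one stage cannot. Every non-adaptive scheme needs, to first order, at least
\begin{equation}\label{eq:intro}
\frac{\beta}{(2-\beta)\log3}\,(1-D)\,K\log(1/q)
\end{equation}
tests. Comparing with \eqref{eq:iid}, the factor $\beta$ found in~\cite{RS} is, up to an absolute constant, all that non-adaptive tests can gain from the correlation at any distortion.

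The obstruction is that a long burst triggers exactly the tests triggered by its left and right parts, and each part is itself a more likely burst. A design that learns about long bursts therefore spends tests on short ones too. To make this precise, we give the two parts of a burst to two players, each of whom also holds a random half of the other bursts. This reveals more than the test outcomes do. The main technical step bounds the extra information by a multiple of the number of tests that the design leaves unused.

Our contributions, for fixed $\beta\in(0,1)$, $q\to0$ and $K\to\infty$, are as follows:
\begin{itemize}
\item We determine the optimal adaptive rate for all $D$, and attain it in two stages.
\item We prove a converse for arbitrary non-adaptive designs. Adaptivity lowers the rate exactly when $D>\beta^2/2$, and by an unbounded factor as $D\to1$.
\item We determine the optimal non-adaptive rate when $\beta\ge3/4$ or $D\le\frac23\beta^2(2-\beta)$, and within a factor $\log3\approx1.58$ otherwise.
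\end{itemize}

\noindent\textbf{Related Work:}
The closest works are~\cite{RS}, which treats exact recovery in this model, and the results on approximate recovery under uniform priors~\cite{SC16,SC17,MS}. Koliander and Pichler~\cite{KP} cast testing with a short budget as a rate-distortion problem. Lau, Scarlett and Sun~\cite{LSS} give bounds for approximate recovery under structured priors, and Portnoy, Solomon and Cohen~\cite{PSC} give bounds and a decoder for Markov priors. The search for a single burst is studied in~\cite{Col,Li}.

For uniform priors, Coja-Oghlan et al.~\cite{CGHL} proved an adaptivity gap for exact recovery. It is caused by a few disguised items, and it disappears once $o(K)$ errors are allowed. The gap found here appears only when many errors are allowed. We know of no earlier converse for Markovian infections that exceeds the rate-distortion bound.

Splitting a heavy object between players is a standard idea in streaming lower bounds~\cite{AMS,BJKS}. We also use the wringing technique of Dueck and Ahlswede~\cite{Due,Ahl}, the proof of Shearer's inequality~\cite{CGFS}, and the Poisson representation of Markov chains~\cite{FGS}.

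\section{Problem Setting}\label{sec:setting}

The infection vector $U=(U_1,\dots,U_n)$ is a stationary Markov chain on $\{0,1\}$ with $p_{0,1}=\alpha_n$ and $p_{1,0}=\beta$, where $\beta\in(0,1)$ is fixed. Put
\[
q=\frac{\alpha_n}{\alpha_n+\beta},\qquad K=nq,\qquad \Lambda=\log\frac1q .
\]
Throughout, we assume that $q\to0$ and $K\to\infty$. This covers $K=n^\theta$ for $0<\theta<1$, and also the regime $K=\Theta(\log n)$ of~\cite{RS}, in which $\Lambda\sim\log n$.

A test is a set of items, and its outcome is $1$ if and only if it contains an infected item. A scheme performs $T$ tests and maps the outcomes $Y\in\{0,1\}^T$ to an estimate $\hat U$. A non-adaptive scheme fixes all its tests in advance. An adaptive scheme may choose each test using the earlier outcomes.

\begin{definition}
A rate $\tau$ is achievable at distortion $D\in[0,1)$ if some sequence of schemes satisfies
\[
\limsup_{n\to\infty}\frac{T}{K\Lambda}\le\tau,\qquad
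\limsup_{n\to\infty}\frac{\E|U\triangle\hat U|}{K}\le D .
\]
The infimum of these rates is $\tau^*(D)$ for non-adaptive schemes and $\tad(D)$ for adaptive schemes.
\end{definition}

Distortion $0$ permits $o(K)$ errors, so it is weaker than exact recovery. Randomization does not help, since one can fix the best value of the random choices. The set of achievable pairs $(D,\tau)$ is closed, by a diagonal argument. It is also convex, since two schemes can be run on two parts of the row.

Let $\bb=1-\beta$, and let $\pi_\ell=\beta\bb^{\ell-1}$ be the law of the length of a run of infections. A \emph{profile} is a sequence $a=(a_\ell)_{\ell\ge1}$ in $[0,1]$, where $a_\ell$ stands for the fraction of bursts of length $\ell$ that are located. Define
\[
\cost(a)=\beta\sum_\ell\pi_\ell a_\ell,\quad
\dist(a)=1-\beta\sum_\ell\ell\pi_\ell a_\ell .
\]

Our results involve two curves. The \emph{rate-distortion curve} is
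\[
R(D)=\min\{\cost(a):\dist(a)\le D\}.
\]
This is a fractional knapsack problem, solved by taking the longest bursts first. Thus $R$ is piecewise linear, and its vertices come from the profiles $a_\ell=\mathbf 1\{\ell\ge m\}$:
\begin{equation}\label{eq:Rvert}
\Big(1-\bb^{m-1}\big(1+(m-1)\beta\big),\ \beta\bb^{m-1}\Big),\quad m\ge1 .
\end{equation}

The \emph{grid curve} $G$ is the piecewise linear function whose vertices $(D_m,\tau_m)$, $m\ge1$, come from the profiles $a_\ell=\min\{1,\ell/m\}$. This is the fraction of intervals of length $\ell$ that contain a multiple of $m$. Summing the series gives
\begin{equation}\label{eq:Gvert}
\tau_m=\frac{1-\bb^m}{m},\qquad 1-D_m=\frac{2-\beta}{\beta}\,\tau_m-\bb^m .
\end{equation}
In particular $D_1=0$, $D_2=\beta^2/2$ and $D_3=\frac23\beta^2(2-\beta)$. Consecutive grid profiles differ by $\ell\,\mathbf 1\{\ell\le m\}/(m(m+1))$. So $G$ has slope $-1/\eta_m$ on $[D_m,D_{m+1}]$, where
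\[
\eta_m=\frac{\sum_{\ell\le m}\ell^2\pi_\ell}{\sum_{\ell\le m}\ell\pi_\ell}.
\]
The numbers $\eta_m$ increase from $\eta_1=1$ to $\eta_\infty=(2-\beta)/\beta$.

\noindent\textbf{Notation:} Logarithms written $\log$, entropies and divergences are in base $2$, and $h$ is the binary entropy function. We write $\KL(A\|B)$ for the divergence between the laws of $A$ and $B$. Binary vectors are identified with their supports, $\vee$ is the coordinatewise OR, and $A_J$ is the restriction of $A$ to the coordinates in $J$. Implied constants may depend on $\beta$ and on other parameters that are fixed as $n\to\infty$.

\section{Main Results}

Our main result is a converse that holds for every test matrix and every decoder.

\begin{theorem}[Converse]\label{thm:conv}
Let $m\ge1$ and $D\in[D_m,D_{m+1}]$. Put $\kappa_m=1$ if $\eta_m\le5/3$, and $\kappa_m=2\eta_m/(5(\eta_m-1))$ otherwise. Then $\tad(D)\ge R(D)$, and
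\begin{align}
\tau^*(D)&\ge\kappa_m\,G(D)+(1-\kappa_m)\,R(D),\label{eq:conv1}\\
\tau^*(D)&\ge G(D)/\log3 .\label{eq:conv2}
\end{align}
\end{theorem}

Since $\kappa_m>2/5$, non-adaptive schemes always pay at least two fifths of the difference between the curves. Both curves are achievable.

\begin{theorem}[Achievability]\label{thm:ach}
For every $D\in[0,1)$, we have $\tau^*(D)\le G(D)$. Moreover $\tad(D)\le R(D)$, and two stages of tests suffice for this.
\end{theorem}

Our non-adaptive decoder uses exhaustive search, and we make no claim about its running time.

\begin{corollary}\label{cor}
We have $\tad=R$, and the following hold.
\begin{enumerate}
\item $\tau^*(D)=G(D)$ if $\beta\ge3/4$ or $D\le\frac23\beta^2(2-\beta)$.
\item $\tau^*(D)=\tad(D)$ if and only if $D\le\beta^2/2$.
\item $\tau^*(D)\ge\beta(1-D)/((2-\beta)\log3)$. If $1-D\le\bb^{m-1}$ for an integer $m\ge1$, then
\[
\frac{\tau^*(D)}{\tad(D)}\ge\frac{\beta m}{(2-\beta)\log3}.
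\]
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), note that $\eta_\infty\le5/3$ when $\beta\ge3/4$, and that $\eta_2=(1+4\bb)/(1+2\bb)<5/3$ always.

For 2), both curves equal $\beta-D$ on $[0,\beta^2/2]$. For larger $D$, the value $G(D)$ is the cost of a mixture of grid profiles with $a_1>0$ and $a_2<1$. Lowering $a_1$ and raising $a_2$ at constant distortion reduces the cost. So $G(D)>R(D)$, and \eqref{eq:conv1} applies.

For 3), \eqref{eq:Gvert} gives $G(D)\ge(1-D)/\eta_\infty$, and we use \eqref{eq:conv2}. If $1-D\le\bb^{m-1}$, some profile supported on $\ell\ge m$ has distortion $D$. Hence $R(D)\le(1-D)/m$.
\end{proof}

For example, at $\beta=3/4$ and $D=0.9$ we get $\tau^*\approx0.060$ and $\tad\approx0.028$. At $\beta=D=1/2$, which is outside the exact range, we get $0.157\le\tau^*\le0.174$ and $\tad=0.125$.

Both proofs use the following description of the chain. It is known~\cite{FGS}, and Appendix~\ref{app:poisson} gives the short verification.

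\begin{lemma}\label{lem:poisson}
Let $\rho=1-\alpha_n-\beta$. For large $n$ there are numbers
\begin{equation}\label{eq:lambda}
\lambda_\ell=(1+O(q))\,q(1-\rho)^2\rho^{\ell-1},
\end{equation}
uniformly in $\ell\ge1$, with the following property. Take an independent $\mathrm{Poisson}(\lambda_{|b|})$ number of copies of each finite interval $b\subset\mathbb Z$. Their union is distributed as the infected set of the stationary chain on $\mathbb Z$.
\end{lemma}

From now on, these intervals are called \emph{bursts}, and $\lambda_b=\lambda_{|b|}$. By \eqref{eq:lambda}, $\lambda_\ell/q\to\beta\pi_\ell$, with a dominating geometric sequence.

Suppose that a statistic of $U$ changes by at most $|b|$ when a burst $b$ is added. The Poincar\'e inequality for Poisson processes~\cite[Ch.~18]{LP} bounds its variance by
\begin{equation}\label{eq:var}
\sum_{b\cap[n]\ne\emptyset}\lambda_b|b|^2=O(K).
\end{equation}
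In particular $\E|U|^2=O(K^2)$, so an event of probability $o(1)$ contributes $o(K)$ to the expected number of missed infections.

\section{Proof of Theorem~\ref{thm:ach}}

By closedness and convexity, it suffices to approach the vertices of the two curves.

\subsection{Non-Adaptive Testing and Decoding Scheme}

As in~\cite{RS}, we select blocks at random and then take items from the selected blocks. Here the items taken form a fixed grid.

Fix $m$, a large multiple $C$ of $m$, and a small $\varepsilon>0$. Cut the row into blocks of $C$ items, ignoring an incomplete last block. A \emph{grid item} is a multiple of $m$. Let $A$ be the set of blocks that contain an infected grid item, and let $k=\E|A|$.

The grid items of one block are met by $\ell+(C/m-1)\min\{\ell,m\}$ intervals of length $\ell$. Therefore
\[
k=(1+o(1))\,K\Big[\frac1C+\Big(1-\frac mC\Big)\tau_m\Big].
\]
Call a set of blocks \emph{admissible} if its size is within $k^{2/3}$ of $k$. By \eqref{eq:var}, $A$ is admissible with probability $1-o(1)$.

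We use two independent groups of tests. The first has $\lceil(1+\varepsilon)k\Lambda\rceil$ tests. Each selects every block independently with probability $1-2^{-1/k}$, and contains the grid items of the selected blocks. The second has $T_2=\lceil K\sqrt\Lambda\rceil$ tests, each containing every item independently with probability $1/K$. The rate is at most $(1+\varepsilon)(\tau_m+1/C)$.

The decoder picks an admissible set $\hat A$ that is consistent with the first group, or takes $\hat A=\emptyset$ if there is none. It outputs those items in the blocks of $\hat A$ that lie in no negative test of the second group.

\subsection{Error Analysis}

Fix admissible sets $A,A'$ with $d=|A'\setminus A|\ge\varepsilon k$. They give the same outcome on one test of the first group with probability
\[
1-2^{-|A|/k}-2^{-|A'|/k}+2\cdot2^{-(|A|+d)/k}=2^{-(1-o(1))d/k},
\]
uniformly in $A$ and $A'$. Given $A$ and $d$, there are at most $2^{|A|}(en/d)^d=2^{d\Lambda+O(k)}$ such sets $A'$. The probability that one of them is consistent is at most
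\[
\sum_{d\ge\varepsilon k}2^{-(\varepsilon-o(1))d\Lambda+O(k)}=o(1).
\]
So with probability $1-o(1)$ we have $|\hat A\setminus A|<\varepsilon k$, and then $|A\setminus\hat A|\le2\varepsilon k$.

If $|U|\le2K$, a healthy item avoids all negative tests of the second group with probability at most
\[
\big(1-K^{-1}(1-1/K)^{2K}\big)^{T_2}=o(1).
\]
The blocks of $\hat A$ hold $O(K)$ items, and $\hat A$ does not depend on the second group. So there are $o(K)$ false positives on average.

An infected item is missed only if its block is not in $\hat A$. The blocks of $A\setminus\hat A$ account for at most $2\varepsilon kC+o(K)$ such items on average. Every other missed item lies in a burst with no grid item, or in a burst not contained in one block. Bursts of the first kind have expected total length $(D_m+o(1))K$. Bursts of the second kind have expected total length at most $(c/C+o(1))K$, where $c$ depends only on $\beta$. Letting $\varepsilon\to0$ and then $C\to\infty$ gives the vertex $(D_m,\tau_m)$.

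\subsection{Two-Stage Scheme}

Fix integers $M>m$ and a small $\delta>0$. Cut the row into segments of $s=\lceil\delta/q\rceil$ items, ignoring an incomplete last segment. The first stage tests each residue class modulo $M$ within each segment, using at most $MK/\delta=o(K\Lambda)$ tests. A segment is \emph{flagged} if its number of positive classes lies in $[m,M-1]$.

The second stage chooses one positive class in each flagged segment and runs $\lceil\log s\rceil\le\Lambda+O(1)$ tests on it. The $i$th test contains the members of the class whose position in the segment, counted from $0$, has $i$th binary digit $1$.

Suppose that a segment meets a single burst $b$, that $b$ lies inside it, and that $m\le|b|<M$. The chosen class contains exactly one infected item, and the second stage identifies it. The positive classes form a proper cyclic arc, which then determines $b$. The decoder applies this rule to every flagged segment, and never outputs more than $M$ items from one segment.

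Call a segment \emph{bad} if it meets two bursts, or meets a burst that it does not contain. The expected number of bad segments is at most $(c\delta+o(1))K$, where $c$ depends only on $\beta$. So the expected number of flagged segments is at most $(\beta\bb^{m-1}+c\delta+o(1))K$. By \eqref{eq:var}, their number exceeds its mean by $\delta K$ with probability $o(1)$. In that case we stop and output the empty set.

False positives occur only in bad segments. The expected number of infections recovered is at least
\[
(1-c\delta-o(1))\,n\sum_{m\le\ell<M}\ell\lambda_\ell-o(K).
\]
Letting $\delta\to0$ and then $M\to\infty$ gives the vertex \eqref{eq:Rvert}. This proves Theorem~\ref{thm:ach}.

\section{Proof of Theorem~\ref{thm:conv}}

Fix a sequence of deterministic schemes achieving a finite rate $\tau$ at distortion $D$.

\subsection{Found and Missed Bursts}

Condition on the event that no burst contains $0$ or $n+1$. It has probability at least $1-2q$, so the distortion remains at most $D+o(1)$. Now $U$ is the union of a multiset $S$ of intervals $b\subseteq[n]$, with independent $\mathrm{Poisson}(\lambda_b)$ multiplicities $S_b$. We have $\E|U|=(1-o(1))K$ and $\E|\hat U|=O(K)$.

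Let $F$ consist of the bursts of $S$ that meet $\hat U$, and let $N=S-F$. We call these bursts \emph{found} and \emph{missed}. Color each burst $1$ or $2$ by a fair coin. This splits $S$, $F$ and $N$ into parts $S^c$, $F^c$ and $N^c$ for $c=1,2$. The parts $S^1,S^2$ are independent Poisson processes with intensities $\lambda_b/2$.

Put $\Phi=\Lambda\,\E|F|$. Whether a burst is found may depend on all the other bursts, but the next lemma shows that this dependence is of lower order. It is proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
For adaptive or non-adaptive schemes, $H(F)=\Phi+O(K)$. Each of $H(F|Y)$, $H(F^1|Y)$, $I(F;N^1,N^2)$ and $I(N^1;N^2,F)$ is $O(K)$.
\end{lemma}

Let $a_b$ be the probability that $b$ meets the output when the scheme is run on $S+b$. The Poisson identity
\begin{equation}\label{eq:mecke}
\E[S_b\,g(S)]=\lambda_b\,\E\,g(S+b)
\end{equation}
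gives $\E F_b=\lambda_ba_b$. Pass to a subsequence along which $\frac1n\sum_{|b|=\ell}a_b$ converges to some $a_\ell\in[0,1]$ for every $\ell$, and put $\phi=\cost(a)$.

Every item of $U\cap\hat U$ lies in a found burst, and $|U\cap\hat U|\ge|U|-|U\triangle\hat U|$. By dominated convergence, $\dist(a)\le D$ and $\Phi/(K\Lambda)\to\phi$. Also $H(F)\le T+H(F|Y)$. Hence
\begin{equation}\label{eq:RD}
R(D)\le\phi\le\tau .
\end{equation}
This proves the adaptive bound. From here on the schemes are non-adaptive.

\subsection{Splitting a Burst}

Let $x_b\in\{0,1\}^T$ indicate the tests that meet $b$. Let $Y^c$ be the outcome vector that $S^c$ alone would produce, so that $Y=Y^1\vee Y^2$. Define
\begin{align*}
\iota^1_b&=\KL\big(Y^1\vee x_b\,\|\,Y^1\big),\\
\iota^2_b&=\KL\big((Y^1,Y\vee x_b)\,\|\,(Y^1,Y)\big),
\end{align*}
and let $\iota^c_\emptyset=0$. These measure how visible an extra burst of each color is. Let $e_b=\Pr(b\cap\hat U\ne\emptyset)$. The following lemma is proved in Appendix~\ref{app:split}.

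\begin{lemma}\label{lem:split}
If $b=j\cup j'$, where each of $j,j'$ is an interval or empty, then
\begin{equation}\label{eq:split}
\Lambda a_b\le\iota^1_j+\iota^2_{j'}+1+e_b/q .
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
\frac12\sum_b\lambda_b(\iota^1_b+\iota^2_b)\le H(Y^1,Y).
\end{equation}
\end{lemma}

Each pair $(Y^1_t,Y_t)$ takes at most three values, so $H(Y^1,Y)\le T\log3$. This suffices for \eqref{eq:conv2}. A sharp result needs a bound that loses nothing when the found bursts use up all $T$ tests. The next lemma, proved in Appendix~\ref{app:leak}, provides it.

\begin{lemma}\label{lem:leak}
$H(Y^1,Y)\le T+\frac32(T-\Phi)+o(K\Lambda)$.
\end{lemma}

By \eqref{eq:budget}, the numbers $\frac1{2n\Lambda}\sum_{|b|=\ell}(\iota^1_b+\iota^2_b)$ are bounded for each $\ell$. Along a further subsequence they converge to limits $\sigma_\ell$. Put $\psi=\beta\sum_\ell\pi_\ell\sigma_\ell$. Fatou's lemma and the two bounds on $H(Y^1,Y)$ give
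\begin{equation}\label{eq:psi}
\psi\le\tau\log3,\qquad \psi-\phi\le\tfrac52(\tau-\phi).
\end{equation}

We have $\sum_{|b|=\ell}e_b/q\le\ell\,\E|\hat U|/q=O(\ell n)$. So the last two terms of \eqref{eq:split} vanish in the limit when we sum over $|b|=\ell$ and divide by $n\Lambda$. Averaging the choices $(j,j')=(b,\emptyset)$ and $(\emptyset,b)$ gives the first inequality below. Summing over the $\ell-1$ ways to cut $b$ into a nonempty left part $j$ and a nonempty right part $j'$ gives the second:
\begin{equation}\label{eq:constraints}
a_\ell\le\sigma_\ell,\qquad(\ell-1)\,a_\ell\le2\sum_{i<\ell}\sigma_i .
\end{equation}

\subsection{Optimizing Over Profiles}

The last lemma exhibits a dual solution of the resulting linear program. It is proved in Appendix~\ref{app:lp}.

\begin{lemma}\label{lem:lp}
If \eqref{eq:constraints} holds for all $\ell$, and $\dist(a)\le D$ with $D\in[D_m,D_{m+1}]$, then
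\[
G(D)\le\phi+\Big(1-\frac1{\eta_m}\Big)(\psi-\phi).
\]
\end{lemma}

Since $\psi\ge\phi$, Lemma~\ref{lem:lp} gives $G(D)\le\psi\le\tau\log3$, which is \eqref{eq:conv2}. Next, $\frac52(1-1/\eta_m)\le1/\kappa_m$ and $\tau\ge\phi$. So Lemma~\ref{lem:lp} and \eqref{eq:psi} give $G(D)\le\phi+(\tau-\phi)/\kappa_m$. With \eqref{eq:RD}, this yields
\[
\tau\ge\kappa_mG(D)+(1-\kappa_m)\phi\ge\kappa_mG(D)+(1-\kappa_m)R(D).
\]
This proves Theorem~\ref{thm:conv}.

\section{Conclusion}

Under Markovian correlation, lossy group testing has an adaptivity gap that is absent for independent infections. The gap opens exactly at $D=\beta^2/2$, and it grows without bound as $D\to1$.

We have not determined $\tau^*(D)$ on the segments with $\eta_m>5/3$, which exist when $\beta<3/4$. We conjecture that $\tau^*=G$ there too. Replacing $3/2$ in Lemma~\ref{lem:leak} by a smaller constant $c$ would prove this for $\beta\ge2c/(2c+1)$. Noisy tests and correlations on general graphs are other natural directions.

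\appendices

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

\begin{proof}
For large $n$ we have $0<\rho<1$. Let
\[
u_g=\Pr(U_{i+g}=0\mid U_i=0)=1-q+q\rho^g,
\]
and put $\lambda_\ell=\ln(u_{\ell-1}u_{\ell+1}/u_\ell^2)$. The identity
\[
u_{\ell-1}u_{\ell+1}-u_\ell^2=q(1-q)(1-\rho)^2\rho^{\ell-1}
\]
gives $\lambda_\ell>0$ and \eqref{eq:lambda}. Telescoping gives $\sum_{\ell\ge g}\lambda_\ell=\ln(u_{g-1}/u_g)$. Hence
\[
\sum_\ell\lambda_\ell\min\{\ell,g\}=-\ln u_g,\qquad\sum_\ell\ell\lambda_\ell=-\ln(1-q).
\]

A nonempty finite set of integers with successive gaps $g_1,\dots,g_r$ is met by $\ell+\sum_i\min\{\ell,g_i\}$ intervals of length $\ell$. So it avoids all bursts with probability $(1-q)\prod_iu_{g_i}$. This is also the probability that the chain vanishes on the set. By inclusion and exclusion, these probabilities determine the law.
\end{proof}

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

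\begin{proof}
Let $S'$ be any random sub-multiset of $S$. Suppose that $S'$ is supported on the intervals with $\mu_b>0$, for some intensities $\mu_b$. Gibbs' inequality against the Poisson law with these intensities gives
\begin{equation}\label{eq:gibbs}
H(S')\le\sum_b\Big(\mu_b\log e+\E S'_b\log\frac1{\mu_b}+\E\log S'_b!\Big).
\end{equation}
The last terms sum to at most $\sum_b\E S_b(S_b-1)=\sum_b\lambda_b^2=O(K)$.

First take $\mu_b=\lambda_b$. Then $\log(1/\lambda_b)=\Lambda+O(|b|)$ by \eqref{eq:lambda}, and $\sum_b\lambda_b|b|=O(K)$. So
\[
H(S')\le\Lambda\,\E|S'|+O(K).
\]
For $S'=S$, \eqref{eq:gibbs} is an equality, so $H(S)=\Lambda\,\E|S|+O(K)$. Since $S=F+N^1+N^2$, we obtain
\begin{align*}
\Lambda\,\E|S|-O(K)&\le H(F,N^1,N^2)\\
&\le H(F)+H(N^1)+H(N^2)\\
&\le\Lambda\,\E|S|+O(K).
\end{align*}
All these inequalities are therefore tight up to $O(K)$, as are the three individual upper bounds. This gives the value of $H(F)$ and the bounds on both mutual informations.

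Next let $S'$ be $F$ or $F^1$, and apply \eqref{eq:gibbs} conditionally on $Y$, with $\mu_b=2^{-|b|}$ for the intervals that meet $\hat U$. These intensities sum to at most $|\hat U|\sum_\ell\ell2^{-\ell}=2|\hat U|$. Thus
\[
H(S'|Y)\le2\,\E|\hat U|\log e+\sum_b\lambda_b|b|+O(K)=O(K).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
Apply data processing to the event that the output meets $b$. This gives
\begin{equation}\label{eq:binary}
\KL(Y\vee x_b\|Y)\ge a_b\log\frac1{e_b}-1\ge\Lambda a_b-\frac{e_b}q-1 .
\end{equation}
(If $e_b=0$, then $a_b=0$ by \eqref{eq:mecke}, and the conclusion is trivial.)

For a fixed $y\in\{0,1\}^T$, let
\[
d_{j'}(y)=\KL(y\vee Y^2\vee x_{j'}\,\|\,y\vee Y^2).
\]
Since $Y^1$ and $Y^2$ are independent, $\iota^2_{j'}=\E\,d_{j'}(Y^1)$. Data processing shows that $d_{j'}(y\vee x)\le d_{j'}(y)$ for every $x$. Using $x_b=x_j\vee x_{j'}$ and the chain rule,
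\begin{align*}
\KL(Y\vee x_b\|Y)&\le\KL\big((Y^1\vee x_j,Y\vee x_b)\,\|\,(Y^1,Y)\big)\\
&=\iota^1_j+\E\,d_{j'}(Y^1\vee x_j)\\
&\le\iota^1_j+\iota^2_{j'} .
\end{align*}
Together with \eqref{eq:binary}, this proves \eqref{eq:split}.

For \eqref{eq:budget}, let $S'$ have independent $\mathrm{Poisson}(\mu_b)$ multiplicities, and let $A=A(S')$ take finitely many values. Put $m_b=\E[S'_b|A]$. By the Poisson identity, the law of $A(S'+b)$ has density $m_b/\mu_b$ with respect to the law of $A$.

By the variational formula for divergence, a law with mean $m$ has divergence from $\mathrm{Poisson}(\mu)$, in nats, at least
\[
\sup_z\big(zm-\mu(e^z-1)\big)=m\ln\frac m\mu-m+\mu .
\]
Apply this to the law of $S'_b$ given $A$, and average. Since $\E m_b=\mu_b$,
\[
I(S'_b;A)\ge\E\Big[m_b\log\frac{m_b}{\mu_b}\Big]=\mu_b\,\KL\big(A(S'+b)\|A\big).
\]
The $S'_b$ are independent, so $\sum_bI(S'_b;A)\le H(A)$.

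Taking $S'=S^1$ and $A=Y^1$ gives $\frac12\sum_b\lambda_b\iota^1_b\le H(Y^1)$. Taking $S'=S^2$ and $A=y\vee Y^2$, and averaging over $y$ with the law of $Y^1$, gives $\frac12\sum_b\lambda_b\iota^2_b\le H(Y|Y^1)$. The sum of these is \eqref{eq:budget}.
\end{proof}

\section{Proof of Lemma~\ref{lem:leak}}\label{app:leak}

\begin{proof}
Write $A\lesssim B$ for $A\le B+o(K\Lambda)$, and put $W=T-\Phi$. Recall that $T=O(K\Lambda)$ and $\Lambda\to\infty$. Let $Z$, $V^1$ and $V^2$ be the outcome vectors produced by $F$, $N^1$ and $N^2$ alone. With $V=V^1\vee V^2$, we have $Y=Z\vee V$.

\emph{Step 1: Reduction to the missed bursts.}
The vector $Y^1$ is a function of $(V^1,F^1)$, and $Y_t=1$ whenever $V^1_t=1$. By Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:s1}
H(Y^1,Y)\lesssim H(V^1,Y)\le H(V^1)+T-\E|V^1| .
\end{equation}
The same lemma gives $\Phi\lesssim H(F|V)\lesssim H(Y|V)\le T-\E|V|$, so
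\begin{equation}\label{eq:s2}
\E|V|\lesssim W .
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\tfrac34H(V^1)\lesssim W+\tfrac18\E|V|+\tfrac34\E|V^1| .
\end{equation}
With \eqref{eq:s2}, this gives $H(V^1)\lesssim\frac32W+\E|V^1|$. The lemma then follows from \eqref{eq:s1}.

\emph{Step 2: Wringing.}
Let $\epsilon=\Lambda^{-1/2}$. Start with $J=\emptyset$, and add a test $t$ to $J$ as long as some $t$ satisfies $I(N^1,N^2;Z_t|Z_J)>\epsilon$. By the chain rule and Lemma~\ref{lem:entropy}, this stops with
\[
|J|\le I(N^1,N^2;F)/\epsilon=o(K\Lambda).
\]
Put $Q=Z_J$. Let $\delta_t=\delta_t(Q)$ be the total variation distance between the joint law of $(N^1,N^2)$ and $Z_t$ given $Q$ and the product of their conditional laws. Pinsker's inequality gives $\E\delta_t\le\sqrt\epsilon$ for every $t$.

Let $f_t=\Pr(Z_t=0|Q)$ and $g_t=\min\{f_t,3/8\}$. Using fresh independent coins, form a set $\Gamma$ by keeping each test with $Z_t=0$ with probability $g_t/f_t$. Then $\Pr(t\in\Gamma|Q)=g_t$. For every function $\xi$ of $(N^1,N^2,Q)$ with values in $[0,3]$,
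\begin{equation}\label{eq:wring}
\big|\E[\xi\,\mathbf 1\{t\in\Gamma\}]-\E[\xi g_t]\big|\le3\sqrt\epsilon .
\end{equation}
Summed over all tests, these errors are $o(K\Lambda)$.

The pair $(\Gamma,Q)$ is generated from $F$ and the fresh coins. So Lemma~\ref{lem:entropy} shows that
\begin{equation}\label{eq:small}
\begin{gathered}
I(N^1,N^2;F|\Gamma,Q),\qquad I(N^1;N^2|\Gamma,Q),\\
\text{and}\quad I(N^1;\Gamma|Q)\quad\text{are all }O(K).
\end{gathered}
\end{equation}

\emph{Step 3: The entropy left for the missed bursts.}
Let $p_t=\Pr(Y_t=0|Q)$. On the one hand, $H(Y)\le|J|+\sum_t\E h(p_t)$. On the other hand, $Y_\Gamma=V_\Gamma$, so Lemma~\ref{lem:entropy} and \eqref{eq:small} give
\begin{align*}
H(Y)&=I(Y;F)+H(Y|F)\\
&\gtrsim\Phi+H(V_\Gamma|F,\Gamma)\gtrsim\Phi+H(V_\Gamma|\Gamma,Q).
\end{align*}
Therefore
\begin{equation}\label{eq:s3}
\sum_t\E[1-h(p_t)]+H(V_\Gamma|\Gamma,Q)\lesssim W .
\end{equation}

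\emph{Step 4: Separating the colors.}
When $V_t=1$, assign probabilities $\frac25,\frac25,\frac15$ to the values $(1,0),(0,1),(1,1)$ of $(V^1_t,V^2_t)$. By Gibbs' inequality, \eqref{eq:wring}, $g_t\le\frac38$ and $\log\frac54<\frac13$,
\begin{align*}
H(V^1_\Gamma,V^2_\Gamma|V_\Gamma,\Gamma,Q)
&\le\E\sum_{t\in\Gamma}\big(V_t\log\tfrac54+V^1_t+V^2_t\big)\\
&\lesssim\tfrac18\E|V|+\tfrac34\E|V^1| .
\end{align*}
Here we used $\E|V^1|=\E|V^2|$. Since $(\Gamma,Q)$ does not depend on the coloring, the same symmetry and \eqref{eq:small} give
\[
H(V^1_\Gamma,V^2_\Gamma|\Gamma,Q)\gtrsim2H(V^1_\Gamma|\Gamma,Q).
\]
Hence
\begin{equation}\label{eq:s4}
2H(V^1_\Gamma|\Gamma,Q)\lesssim H(V_\Gamma|\Gamma,Q)+\tfrac18\E|V|+\tfrac34\E|V^1| .
\end{equation}

\emph{Step 5: A Shearer-type bound.}
Let
\[
r_t=\Pr(V^1_t=1|V^1_{<t},Q),\quad r'_t=\Pr(V^1_t=1|V^1_{<t},Q,\Gamma).
\]
The expected binary divergences of $r'_t$ from $r_t$ sum to $I(V^1;\Gamma|Q)=O(K)$. By Pinsker's inequality, $\sum_t\E(r_t-r'_t)^2=O(K)$. For each $\gamma>0$, uniform continuity gives a constant $C_\gamma$ with $|h(r)-h(r')|\le\gamma+C_\gamma(r-r')^2$. It follows that $\sum_t\E|h(r_t)-h(r'_t)|=o(K\Lambda)$.

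Now expand $H(V^1_\Gamma|\Gamma,Q)$ by the chain rule, and condition the term for $t$ on all of $V^1_{<t}$. With $w_t=\E[h(r_t)|Q]$, and using \eqref{eq:wring}, we get
\begin{align}
H(V^1_\Gamma|\Gamma,Q)&\ge\E\sum_{t\in\Gamma}h(r'_t)\notag\\
&\gtrsim\E\sum_{t\in\Gamma}h(r_t)\gtrsim\sum_t\E[g_tw_t].\label{eq:s5}
\end{align}
Also $\sum_t\E w_t=H(V^1|Q)\ge H(V^1)-|J|$.

\emph{Step 6: A single test.}
By \eqref{eq:s3}, \eqref{eq:s4} and \eqref{eq:s5}, the bound \eqref{eq:goal} follows if, for every $t$ and every value of $Q$,
\begin{equation}\label{eq:single}
1-h(p_t)+2g_tw_t\ge\tfrac34w_t-\tfrac52\delta_t .
\end{equation}
We drop the index $t$. If $f\ge3/8$, then $g=3/8$ and \eqref{eq:single} is clear. So assume $g=f$.

For $s\ge0$, Gibbs' inequality gives
\[
1-h(p)+sp\ge\chi(s):=1-\log(1+2^{-s}).
\]
The function $\chi$ is concave, with $\chi(0)=0$,
\[
\chi(\tfrac32)=0.5632\ldots>\tfrac9{16},\qquad\chi(\tfrac52)=0.7651\ldots>\tfrac34 .
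\]

If $w\le3/4$, take $s=2w$. Since $p\le f$, the left side of \eqref{eq:single} is at least $\chi(2w)\ge\frac43w\,\chi(\frac32)\ge\frac34w$.

If $w>3/4$, let $v=\Pr(V^1_t=1|Q)$. Concavity of $h$ gives $h(v)\ge w>3/4>h(1/5)$, so $v>1/5$. By the definition of $\delta$,
\[
p\le\Pr(Z_t=0,V^1_t=0|Q)\le\tfrac45f+\delta .
\]
Take $s=\frac52w\le\frac52$. Then $2fw\ge sp-\frac52\delta$, so the left side of \eqref{eq:single} is at least
\[
\chi(\tfrac52w)-\tfrac52\delta\ge w\,\chi(\tfrac52)-\tfrac52\delta\ge\tfrac34w-\tfrac52\delta.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

\begin{proof}
Write $\eta=\eta_m$, so that $1\le\eta\le\min\{m,\eta_\infty\}$. For $1\le\ell\le m$, define
\[
c_\ell=\frac2{\ell(\ell+1)}\sum_{i\le\ell}i\,\pi_i(\eta-i).
\]
We claim that
\begin{equation}\label{eq:c}
c_1\ge c_2\ge\dots\ge c_m=0,\qquad c_\ell\le(\eta-1)\pi_\ell .
\end{equation}

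The definition of $\eta$ gives $c_m=0$. The terms $\pi_i(\eta-i)$ decrease while they are positive, and are nonpositive afterwards. So all the partial sums, and hence all the $c_\ell$, are nonnegative. Now $c_\ell$ is a weighted average of the first $\ell$ terms, and each new term is at most the current average. Thus $c_\ell$ is nonincreasing.

The second claim in \eqref{eq:c} says that
\[
\sum_{i\le\ell}i\big[\pi_i(\eta-i)-(\eta-1)\pi_\ell\big]\le0 .
\]
The left side is nondecreasing in $\eta$, because $\pi_i\ge\pi_\ell$. It vanishes at $\eta=\eta_\infty$, because $\eta_\infty-1=2\bb/\beta$ and induction on $\ell$ gives
\[
\sum_{i\le\ell}i\,\pi_i(\eta_\infty-i)=\frac{\bb}{\beta}\,\ell(\ell+1)\pi_\ell .
\]
This proves \eqref{eq:c}.

Multiply the second inequality of \eqref{eq:constraints} by $(c_{\ell-1}-c_\ell)/2$ and sum over $2\le\ell\le m$. This gives
\[
\sum_{\ell=2}^m\frac{\ell-1}2(c_{\ell-1}-c_\ell)\,a_\ell\le\sum_{\ell\le m}c_\ell\sigma_\ell .
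\]
By the definition of $c_\ell$, we have $-c_1=\pi_1(1-\eta)$ and
\[
\frac{\ell-1}2(c_{\ell-1}-c_\ell)-c_\ell=\pi_\ell(\ell-\eta),\qquad2\le\ell\le m.
\]
Subtract $\sum_{\ell\le m}c_\ell a_\ell$ from both sides, and use \eqref{eq:c} and $\sigma_\ell\ge a_\ell$. We obtain
\[
\beta\sum_{\ell\le m}\pi_\ell(\ell-\eta)a_\ell\le(\eta-1)(\psi-\phi).
\]
For $\ell>m$ we use $\ell>\eta$ and $a_\ell\le1$. With $B=\beta\sum_{\ell>m}\pi_\ell(\ell-\eta)$, it follows that
\begin{equation}\label{eq:line}
1-D-\eta\phi\le B+(\eta-1)(\psi-\phi).
\end{equation}

The grid profiles with spacings $m$ and $m+1$ are proportional to $\ell$ for $\ell\le m$, and equal $1$ for $\ell>m$. Since $c_m=0$, both satisfy $1-\dist-\eta\cdot\cost=B$. Hence $B=1-D-\eta\,G(D)$ for all $D\in[D_m,D_{m+1}]$. Substituting this in \eqref{eq:line} and dividing by $\eta$ completes the proof.
\end{proof}

\end{document}
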